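\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enum item}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Reduce}{\mathrm{Reduce}}
\newcommand{\Boost}{\mathrm{Boost}}
\newcommand{\Learn}{\mathrm{Learn}}

\title{Optimal PAC Learning in One Pass\\ with Doubly Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

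\begin{document}
\maketitle

\begin{abstract}
Probably approximately correct (PAC) learning of a class of VC dimension $d$ takes $\Theta((d+\log(1/\delta))/\eps)$ examples. The general methods that attain this bound hold a constant fraction of the sample in memory. General methods that read a stream and store little have been studied since the 1980s, but they need more data. For instance, boosting by filtering stores order $\log(1/\eps)$ hypotheses and loses a polylogarithmic factor in sample size. We show that this loss is unnecessary, and that the memory can be reduced exponentially at the same time. Every VC class has a one-pass learner with the optimal sample complexity that stores $O(d\,d^*(\log\log\frac1{\eps\delta})^4)$ examples and two counters, where $d^*$ is the dual VC dimension. The factor $d^*$ may be replaced by $\log\frac d{\eps\delta}$. Realizability is not required: on an arbitrary distribution, the error is at most the larger of $\eps$ and a constant multiple of the best error in the class. The same theorem gives sample-optimal weak-to-strong learning in one pass. The proof combines a boosting potential that cannot increase when past hypotheses are replaced by a small representative set with a recursion that absorbs the logarithmic cost of filtering.
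\end{abstract}

\section{Introduction}\label{sec:intro}

PAC learning~\cite{valiant} is the standard model for classification from independent examples. For a class of VC dimension $d$, reaching error $\eps$ with probability $1-\delta$ requires $\Omega((d+\log(1/\delta))/\eps)$ examples~\cite{behw,ehkv}. Empirical risk minimization (ERM) comes within a factor $\log(1/\eps)$ of this bound, and Hanneke~\cite{hanneke}, building on Simon~\cite{simon}, removed that factor.

Several other optimal learners are now known. They use bagging~\cite{larsen}, one-inclusion graphs~\cite{acsz}, or ERM on small subsamples~\cite{hogsgaard}, and there are counterparts for weak-to-strong learning~\cite{lr} and for noisy labels~\cite{hlz}. All of these are batch procedures, whose memory grows linearly in $1/\eps$.

Learners that see each example once and store only a few go back to Haussler~\cite{haussler} and Floyd~\cite{floyd}, who treated special classes; see~\cite{hklm} for an account. Two approaches apply to every VC class. The first is boosting by filtering, due to Schapire~\cite{schapire} and Freund~\cite{freund}. Freund's algorithm stores $O(\log(1/\eps))$ weak hypotheses, and its sample size exceeds the optimum by a polylogarithmic factor. The second is the trial-and-error search of Ameur, Fischer, H\"offgen and Meyer auf der Heide~\cite{ameur}. Combined with bounded sample compression~\cite{my,cai}, it stores a number of examples that does not depend on $\eps$, but the compression size appears in the exponent of its sample complexity.

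This leaves a basic question: \emph{does learning a general VC class in small memory necessarily cost extra data?} To our knowledge, the optimal sample complexity had not been attained in this generality even with polylogarithmic memory. We answer the question in the negative. For every fixed VC class, we attain the optimal sample complexity in one pass while storing $O((\log\log\frac1{\eps\delta})^4)$ examples. The constant in the sample size does not depend on the class. A randomized variant accesses the class only through ERM, and its memory is nearly linear in $d$.

The result holds beyond the realizable setting. On any distribution, the learner is within a constant factor of the best hypothesis in the class, up to the accuracy $\eps$, and it need not know the noise level. It also applies to large-margin votes, where it attains the weak-to-strong sample bound of Larsen and Ritzert~\cite{lr}. We do not determine whether the remaining dependence of the memory on $\eps$ is necessary. Our absolute constants are large and have not been optimized.

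Several ingredients are borrowed. The truncated exponential weights come from MadaBoost~\cite{dw}. Thinning a vote by means of the dual VC dimension is the idea of Moran and Yehudayoff~\cite{my}, and we schedule the thinning by the classical merge-and-reduce method~\cite{bs,mp,cm}. Making one hypothesis fit examples from the error region of another underlies~\cite{simon,hanneke}, and nesting sampling procedures to remove a logarithm goes back to Clarkson~\cite{clarkson}. We add two steps. First, the vote is thinned \emph{during} boosting. This changes the example weights by unbounded factors, but after a small offset it changes them only downward. Second, a booster can serve as the weak learner of another booster, so that the many rounds of the inner one run at a coarse accuracy, where they are cheap.

Section~\ref{sec:model} defines the model and Section~\ref{sec:alg} describes the learner. Section~\ref{sec:analysis} states the guarantee and the lemmas behind it, and Section~\ref{sec:apps} derives the consequences for classification. Complete proofs are in the Supplement.

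\section{Notation and Problem Formulation}\label{sec:model}

We write $[l]$ for $\{1,\dots,l\}$ and $\mu g$ for the integral of $g$ under $\mu$. All constants in $O(\cdot)$ are absolute. As usual, the functions, suprema and selection rules that occur are assumed measurable.

Examples are drawn independently from an unknown distribution $\mu$ on a set $\cZ$. We identify a hypothesis with its loss function, so that a class is a known family $\cG$ of functions $g:\cZ\to[0,1]$. A \emph{vote} is an average $f=\frac1K\sum_{k=1}^K g_k$ of \emph{members} $g_k\in\cG$, with repetitions allowed. Put
\[
\opt=\inf_{g\in\cG}\mu g,\qquad \err(f)=\mu\{z: f(z)\ge 1/2\}.
\]
In binary classification, $z=(x,y)$ and $g_h(x,y)=\mathbf 1[h(x)\ne y]$. Then $f(z)$ is the fraction of members that are wrong on $z$, and $\err(f)$ bounds the error of their majority. The class enters our bounds through two parameters $d,d^*\ge1$, defined in Section~\ref{sec:analysis}. For a VC class, they are constant multiples of the VC dimension and of the dual VC dimension.

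A \emph{one-pass learner with $M$ cells and $b$ bits} reads the examples in order. Each cell is blank or holds a copy of one past example. Between arrivals, the learner may compute freely and toss coins, but only the cells and the bits survive until the next arrival. Its output is determined by their final contents. As in~\cite{floyd,ameur,hklm}, we count examples because one example may have no finite description.

A \emph{batch} $B$ of capacity $r$ is a list of at most $r$ examples, and we set
\[
L_B(g)=\frac1r\sum_{z\in B}g(z).
\]
A \emph{stack} $Q$ is a finite sequence of batches. We fix a deterministic ERM rule $\Fit(Q)\in\cG$ satisfying
\begin{equation}\label{eq:fit}
\sum_{B\in Q}L_B(\Fit(Q))\le\inf_{g\in\cG}\sum_{B\in Q}L_B(g)+\frac1{32}.
\end{equation}
In the realizable case, any consistent hypothesis qualifies. Every member of every vote below has the form $\Fit(Q)$, and it is stored by storing $Q$.

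\section{Online Algorithm}\label{sec:alg}

The learner is built from two procedures. Algorithm~\ref{alg:acc} maintains a short summary of a sequence of votes. Algorithm~\ref{alg:boost} is a recursive booster that computes its example weights from this summary alone.

\paragraph{Summarizing votes.}
Given a vote $\bar f$ and $\zeta>0$, the operation $\Reduce(\bar f,\zeta)$ returns a vote $\hat f$ with $\lceil\kappa/\zeta^2\rceil$ members, all taken from those of $\bar f$. Its \emph{exceptional set} is $\{z:\hat f(z)>\bar f(z)+\zeta\}$. There are two implementations.
\begin{itemize}
\item \emph{Deterministic.} Take $\kappa=4d^*$ and choose the members so that the exceptional set is empty. Lemma~\ref{lem:prob} shows that this is possible.
\item \emph{Randomized.} Draw the members independently and uniformly, with $\kappa$ as in~\eqref{eq:global} below.
\end{itemize}

\begin{algorithm}[h]
\caption{Accumulator with parameters $(T,\eta)$, where $T\ge2$ is a power of two}\label{alg:acc}
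\begin{algorithmic}[1]
\STATE \textbf{State:} A list of blocks $(j,f)$, each a rank $j$ and a vote $f$, initially empty. Let $\zeta=\eta/\log_2T$.
\STATE \textbf{To insert a vote $f$:} Append the block $(0,f)$.
\WHILE{two blocks $(j,f')$ and $(j,f'')$ have the same rank}
\STATE \emph{Merge} them, that is, replace them by $\bigl(j+1,\ \Reduce((f'+f'')/2,\zeta)\bigr)$.
\ENDWHILE
\STATE \textbf{Score:} $G(z)=\sum_{(j,f)}2^j\,(f(z)-j\zeta)$, summed over the current blocks.
\STATE \textbf{Output:} After $T$ insertions, the vote of the single remaining block.
\end{algorithmic}
\end{algorithm}

The offset $j\zeta$ pays for the approximation error of the merges. We write $G_t$ for the score after $t$ insertions and the merges that they trigger.

\paragraph{Boosting.}
The recursion has levels $1,\dots,I+1$. Level $i$ receives votes that exceed $\theta_i$ on a set of measure at most $\rho_i$. It returns one that exceeds the slightly larger threshold $\theta_{i-1}$ on a set of measure at most $\rho_{i-1}$. It must also keep a small loss on the batches passed down by its callers.

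Let $\eps,\delta\in(0,1/4]$ and $\rho_0=\eps/16$. Let $T_*$ be the least power of two with $8T_*^2e^{-T_*/4096}\le\rho_0$, and let $I$ be the least positive integer with $8^{I+6}\ge8\ln T_*$. Set
\[
\eta_i=2^{-i-6},\quad T_i=\eta_i^{-5}\quad(i\in[I]),\qquad\qquad \eta_{I+1}=2^{-6},\quad T_{I+1}=T_*.
\]
For $i\in[I+1]$, put $\lambda_i=\eta_i^2T_i$ and $P_i=T_1\cdots T_i$. Define
\[
\rho_i=\rho_{i-1}T_ie^{\lambda_i/2}\quad(i\in[I]),\qquad\rho_{I+1}=1,\qquad
\theta_i=\frac1{16}+4\sum_{l=i+1}^{I+1}\eta_l\quad(0\le i\le I+1).
\]
Values $\rho_i>1$ are allowed. Since $\sum_i\eta_i\le1/32$, we have $\theta_i\le3/16$ for every $i$. The sampling parameters of level $i\in[I+1]$ are
\[
r_i=\Bigl\lceil\frac2{\eta_i^2}\bigl(16d+\ln(3\cdot2^iP_i)\bigr)\Bigr\rceil,\qquad
\alpha_i=\frac{\rho_{i-1}}{2T_i},\qquad N_i=\Bigl\lfloor\frac{3r_i}{\alpha_i}\Bigr\rfloor.
\]

\begin{algorithm}[h]
\caption{$\Boost_i(Q)$, where $Q$ is a stack of $i-1$ batches}\label{alg:boost}
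\begin{algorithmic}[1]
\STATE If $i=I+2$, \textbf{return} $\Fit(Q)$.
\STATE \textbf{Initialization:} Start an accumulator with parameters $(T_i,\eta_i)$. Set $U_0\equiv-\lambda_i$.
\FOR{$t=1$ to $T_i$}
\STATE Let $w_t(z)=\min\{1,e^{U_{t-1}(z)}\}$ if $U_{t-1}(z)>-\lambda_i$, and $w_t(z)=0$ otherwise.
\STATE Read $N_i$ new examples, and accept each example $z$ independently with probability $w_t(z)$.
\STATE Put the first $r_i$ accepted examples, or all if there are fewer, in a batch $B_t$ of capacity $r_i$.
\STATE Compute $f_t=\Boost_{i+1}(Q,B_t)$ and insert it into the accumulator.
\STATE Set $U_t=\eta_i\bigl(G_t-t(\theta_i+2\eta_i)\bigr)-\lambda_i$.
\ENDFOR
\RETURN the output of the accumulator.
\end{algorithmic}
\end{algorithm}

We call one iteration of the loop a \emph{round}. The functions $U_t$ and $w_t$ take no extra storage, since they are evaluated from the blocks when an example arrives.

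\paragraph{Confidence.}
Let $J$ be the least power of two with $J\ge\max\{2,\ln(2/\delta)/d\}$. The procedure $\Learn(\eps,\delta)$ runs $\Boost_1(\emptyset)$ a total of $J$ times, inserts the results into an accumulator with parameters $(J,1/16)$, and returns its output. Its remaining parameters are
\begin{equation}\label{eq:global}
P=P_{I+1},\qquad R=\sum_{i=1}^{I+1}r_i,\qquad\xi=\frac{\rho_0}{8JP^2},\qquad
\kappa=\ln\frac{6JP(R+1/\xi)}{\delta}\quad\text{(randomized $\Reduce$)}.
\end{equation}

\paragraph{Unknown noise level.}
In the realizable case, $\Learn(\eps,\delta)$ is all that is needed. In general, put $\eps_j=2^j\eps$ and $\delta_j=2^{-j-2}\delta$. For $j=0,1,\dots$, as long as $\eps_j<1$, the \emph{final learner} computes $f=\Learn(\eps_j/4,\delta_j)$ and tests it on $n_j=\lceil12\ln(1/\delta_j)/\eps_j\rceil$ new examples. It stops and returns $f$ if at most $n_j\eps_j/2$ of them have $f(z)\ge1/2$. If no vote passes, it returns the last one.

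\section{Error and Memory Analysis}\label{sec:analysis}

The analysis uses two assumptions on the class and none on the distribution. Below, the $\sigma_k$ are independent uniform signs.

\begin{enumerate}[label=(\textbf{A}.\arabic*)]
\item\label{A1} \textbf{The class has bounded Rademacher complexity.} For all $r$ and $z_1,\dots,z_r\in\cZ$,
\[
\E\sup_{g\in\cG}\frac1r\sum_{k=1}^r\sigma_kg(z_k)\le\sqrt{d/r}.
\]
This allows a short batch to represent a distribution of examples.
\item\label{A2} \textbf{The dual class has bounded Rademacher complexity.} For all $K$ and $g_1,\dots,g_K\in\cG$,
\[
\E\sup_{z\in\cZ}\frac1K\sum_{k=1}^K\sigma_kg_k(z)\le\sqrt{d^*/K}.
\]
This allows a short vote to represent a long one. Only the deterministic $\Reduce$ needs it.
\end{enumerate}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume \ref{A1} and \ref{A2}. Let $\eps,\delta\in(0,1/4]$ and $D=\ln\ln\frac1{\eps\delta}$. Use whichever implementation of $\Reduce$ has the smaller $\kappa$. The final learner reads at most $n$ examples in one pass and uses $M$ cells and $O(\log n)$ bits, where
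\[
n=O\Bigl(\frac{d+\ln(1/\delta)}{\eps}\Bigr),\qquad
M=O\Bigl(d\cdot\min\Bigl\{d^*,\ \ln\frac d{\eps\delta}\Bigr\}\cdot D^4\Bigr).
\]
For every $\mu$, with probability at least $1-\delta$ it returns a vote $f$ with
\[
\err(f)\le\max\{\eps,\ C\cdot\opt\},
\]
where $C$ is an absolute constant.
\end{theorem}

The proof rests on four lemmas about $\Learn(\eps,\delta)$. Lemma~\ref{lem:acc} shows that merging can only lower the score. Lemma~\ref{lem:par} counts examples and cells. Lemma~\ref{lem:prob} bounds the probability of a misleading batch or merge. Lemma~\ref{lem:boost}, which is deterministic, shows that each level turns the guarantee of the next one into its own.

\begin{lemma}\label{lem:acc}
Insert votes $f_1,\dots,f_T$ into an accumulator with parameters $(T,\eta)$. Let $f$ be its output and $\cN$ the union of the exceptional sets of its $T-1$ merges. Then:
\begin{enumerate}[label=P\arabic*),nosep]
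\item $G_t\le G_{t-1}+f_t$ outside $\cN$, for every $t\in[T]$;
\item $f=G_T/T+\eta$, and hence $f\le\frac1T\sum_tf_t+\eta$ outside $\cN$.
\end{enumerate}
\end{lemma}

The innermost level runs for $T_*=\Theta(\ln(1/\eps))$ rounds and wastes a factor of about $T_*^2$ in examples. However, it only aims at the accuracy $\rho_I$, which exceeds $\eps$ by a larger factor. The same happens at every level but the first, whose waste is constant.

\begin{lemma}\label{lem:par}
The parameters have the following properties:
\begin{enumerate}[label=P\arabic*),nosep]
\item $\xi+\rho_ie^{-\lambda_i}\le\rho_{i-1}/(4T_i^2)$ for all $i\in[I+1]$;
\item $\eta_i\alpha_i/6\ge c_0\eps$ for all $i\in[I+1]$, where $c_0>0$ is an absolute constant;
\item $\Learn(\eps,\delta)$ reads $O((d+\ln(1/\delta))/\eps)$ examples;
\item it uses $O(d\kappa D^4)$ cells, and the randomized $\Reduce$ has $\kappa=O(\ln\frac d{\eps\delta})$.
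\end{enumerate}
\end{lemma}

Suppose now that some $g^\star\in\cG$ has $\mu g^\star\le c_0\eps$, and fix it. Consider round $t$ of a call at level $i$. Let $a_t=\mu w_t$ and, if $a_t>0$, let $\nu_t$ be the distribution with density $w_t/a_t$ with respect to $\mu$. The round is \emph{typical} if
\begin{enumerate}[label=(\roman*),nosep]
\item $L_{B_t}(g^\star)\le\eta_i$, and
\item either $a_t\le\alpha_i$, or $\nu_tg\le L_{B_t}(g)+\eta_i$ for all $g\in\cG$.
\end{enumerate}
By linearity, the last inequality extends to all votes. A merge in the accumulator of $\Boost_i(Q)$ is \emph{sound} if its exceptional set has $\mu$-measure at most $\xi$ and contains no example of $Q$. For the accumulator of $\Learn$, we use this definition with $Q$ empty.

\begin{lemma}\label{lem:prob}
The following bounds hold:
\begin{enumerate}[label=P\arabic*),nosep]
\item with probability at least $1-e^{-16d}$, all rounds at all levels of one run of $\Boost_1(\emptyset)$ are typical;
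\item the deterministic $\Reduce$ is well defined, and with either implementation, all merges made during $\Learn(\eps,\delta)$ are sound with probability at least $1-\delta/2$.
\end{enumerate}
\end{lemma}

Call a vote $f$ \emph{$(\theta,\rho)$-good for $Q$} if $\mu\{f>\theta\}\le\rho$ and $L_B(f)\le\theta$ for every $B\in Q$.

\begin{lemma}\label{lem:boost}
Consider a call $\Boost_i(Q)$, $i\in[I+1]$, whose own rounds are typical and whose own merges are sound. If each $f_t$ is $(\theta_i,\rho_i)$-good for $(Q,B_t)$, then the output is $(\theta_{i-1},\rho_{i-1})$-good for $Q$.
\end{lemma}

The proof integrates the boosting potential only over the set where some $f_t$ exceeds $\theta_i$. For this reason, the number of rounds is governed by the ratio $\rho_i/\rho_{i-1}$ and not by $1/\rho_{i-1}$.

\section{Consequences for Classification}\label{sec:apps}

Let $\cH\subseteq\{-1,1\}^{\cX}$ have VC dimension $v\ge1$. Let $v^*\ge1$ bound the VC dimension of the dual class $\{h\mapsto h(x):x\in\cX\}$. One may always take $v^*<2^{v+1}$~\cite{assouad}.

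\paragraph{VC classes.}
The zero-one loss gives the result announced in the introduction.

\begin{corollary}\label{cor:vc}
There is a one-pass learner that reads $n=O((v+\ln(1/\delta))/\eps)$ examples and uses $O(v\min\{v^*,\ln\frac v{\eps\delta}\}D^4)$ cells and $O(\log n)$ bits. For every distribution on $\cX\times\{-1,1\}$, with probability at least $1-\delta$ it returns a majority vote of hypotheses from $\cH$ with error at most
\[
\max\Bigl\{\eps,\ C\inf_{h\in\cH}\Prob[h(x)\ne y]\Bigr\}.
\]
\end{corollary}

The sample size matches the lower bound of~\cite{behw,ehkv}, which holds for realizable distributions and unlimited memory.

\paragraph{Weak-to-strong learning.}
A margin loss gives the following extension.

\begin{corollary}\label{cor:margin}
Let $\gamma\in(0,1]$. There is a one-pass learner with the resources of Theorem~\ref{thm:main} for $d=O(v/\gamma^2)$ and $d^*=O(v^*/\gamma^2)$ whose error is, with probability at least $1-\delta$, at most
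\[
\max\Bigl\{\eps,\ C\inf_{q\in\operatorname{conv}\cH}\Prob[y\,q(x)<\gamma]\Bigr\}.
\]
The bound is $\eps$ if almost every finite sample is separated with margin $\gamma$ by some $q\in\operatorname{conv}\cH$.
\end{corollary}

By the minimax theorem, the last condition holds when a weak learner with advantage $\gamma$ and hypotheses in $\cH$ exists. The sample size $O(v/(\gamma^2\eps)+\ln(1/\delta)/\eps)$ is that of the optimal batch algorithm of~\cite{lr}.

\paragraph{Black-box boosting.}
Our memory bound exploits the dual class, which classical boosting ignores. Some such structure is necessary. Partial concept classes of VC dimension one can be learned to constant error from a constant number of examples~\cite{ahhm}, and yet they can require almost logarithmic memory.

\begin{proposition}\label{prop:partial}
For $\eps=1/(2m)$ and $m\to\infty$, there are partial concept classes of VC dimension one for which every one-pass learner with $O(\log(1/\eps))$ bits needs $(\log(1/\eps))^{1-o(1)}$ cells to reach error $\eps$ on all realizable distributions, whatever its sample size.
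\end{proposition}

\appendix
\section*{Supplement}

We use three standard facts; see, e.g.,~\cite{bbl,ssbd}. First, if $X$ is a sum of independent $[0,1]$-valued variables and $u\ge\E X$, then the Chernoff bounds give
\begin{equation}\label{eq:chernoff}
\Prob[X\le\E X/2]\le e^{-\E X/8},\qquad\Prob[X\ge2u]\le e^{-u/3}.
\end{equation}
Next, let $\hat\nu$ be the empirical measure of $r$ independent draws from $\nu$, and let $\Delta=\sup_g(\nu g-\hat\nu g)$ over a class of $[0,1]$-valued functions. By symmetrization, $\E\Delta$ is at most twice the expected Rademacher average of the class. By McDiarmid's inequality, $\Prob[\Delta>\E\Delta+u]\le e^{-2ru^2}$.

\section{Proof of Lemma~\ref{lem:acc}}

Appending $(0,f_t)$ adds $f_t$ to the score. A merge of two blocks of rank $j$, whose votes have average $\bar f$, changes the score by
\[
2^{j+1}\bigl(\hat f-(j+1)\zeta\bigr)-2^{j+1}(\bar f-j\zeta)=2^{j+1}(\hat f-\bar f-\zeta).
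\]
This is nonpositive outside the exceptional set, which proves P1). After $t$ insertions, the ranks present are the positions of the ones in the binary expansion of $t$. At $t=T$, one block of rank $\log_2T$ remains, so $G_T=T(f-\eta)$. Together with P1) and $G_0=0$, this proves P2). \qed

\section{Proof of Lemma~\ref{lem:par}}

Put $\lambda_0=0$ and $P_0=1$. For $i\in[I]$, we have $\lambda_i=\eta_i^{-3}=8^{i+6}$ and $T_i=\lambda_i^{5/3}$. These numbers do not depend on $\eps$, $\delta$ or $d$. The definitions also give
\begin{equation}\label{eq:basic}
T_*=O(\ln(1/\eps)),\qquad T_*\le e^{\lambda_I/8},\qquad\lambda_I=O(\ln T_*)=O(D),
\end{equation}
and
\begin{equation}\label{eq:rho}
\rho_{i-1}\ge\rho_0P_{i-1}e^{\lambda_{i-1}/2}\qquad(i\in[I+1]).
\end{equation}
Since $\ln P_i=O(i^2)$ for $i\in[I]$,
\begin{equation}\label{eq:r}
r_i=O(d\,i^24^i)=O(d\lambda_i)\quad(i\in[I]),\qquad r_{I+1}=O(d+I^2+\ln T_*)=O(d\lambda_I).
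\end{equation}

\emph{P1).} By definition, $\xi\le\rho_{i-1}/(8T_i^2)$. It remains to prove the same bound for $\rho_ie^{-\lambda_i}$. For $i\in[I]$, that bound is equivalent to $8\lambda_i^5\le e^{\lambda_i/2}$, which holds because $\lambda_i\ge2^{21}$. For $i=I+1$, it follows from the choice of $T_*$ and from $\rho_0\le\rho_I$.

\emph{P2).} By~\eqref{eq:rho}, $\eta_i\alpha_i\ge\frac{\rho_0}2\cdot e^{\lambda_{i-1}/2}\eta_i/T_i$. For $i\in[I]$, the second factor equals $e^{\lambda_{i-1}/2}\lambda_i^{-2}$. These are the terms of a fixed positive sequence that tends to infinity, so they are bounded below by a positive constant. For $i=I+1$, the second factor is at least $1/64$ by~\eqref{eq:basic}.

\emph{P3).} One run of $\Boost_1$ contains $P_i$ rounds at level $i$. By~\eqref{eq:rho}, they read at most
\[
P_iN_i\le\frac{6P_ir_iT_i}{\rho_{i-1}}\le\frac6{\rho_0}\,r_iT_i^2e^{-\lambda_{i-1}/2}
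\]
examples. For $i\in[I]$, we have $r_iT_i^2=O(d\lambda_i^5)$, and $\sum_{i\le I}\lambda_i^5e^{-\lambda_{i-1}/2}$ is a partial sum of a fixed convergent series. For $i=I+1$, equations~\eqref{eq:basic} and~\eqref{eq:r} give
\[
r_{I+1}T_*^2e^{-\lambda_I/2}=O(d\lambda_Ie^{-\lambda_I/4})=O(d).
\]
One run therefore reads $O(d/\eps)$ examples. There are $J$ runs, and $dJ=O(d+\ln(1/\delta))$.

\emph{P4).} Treat the accumulator of $\Learn$ as level $0$, with $T_0=J$ and $\eta_0=1/16$. At any time, at most one accumulator per level is in use, and it holds at most one block of each rank when an example arrives. At level $i$, a block of positive rank has $K_i=\lceil\kappa(\log_2T_i)^2/\eta_i^2\rceil$ members. A block of rank zero has $K_{i+1}$ members, where $K_{I+2}=1$. The total number of stored members is thus at most
\[
\sum_{i=0}^{I+1}\bigl(K_i\log_2T_i+K_{i+1}\bigr)
=O\Bigl(\kappa\Bigl(\log^3J+\sum_{i=1}^Ii^34^i+\log^3T_*\Bigr)\Bigr)=O(\kappa D^3),
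\]
because $\log J=O(D)$ and $\sum_{i\le I}i^34^i=O(8^I)=O(D)$. Each member occupies $R$ cells, and so does the current stack. By~\eqref{eq:r}, $R=O(d\lambda_I)=O(dD)$. This gives $O(d\kappa D^4)$ cells.

Finally, $8^I=O(\ln T_*)$ implies $P=2^{O(I^2)}T_*=O(T_*^2)$. Hence $J$, $P$, $R$ and $1/\xi$ are bounded by a polynomial in $d/(\eps\delta)$, and the bound on $\kappa$ follows from~\eqref{eq:global}. \qed

\section{Proof of Lemma~\ref{lem:prob}}

\emph{P1).} Condition on everything that precedes a round at level $i$, and drop the index $i$. The function $w_t$ is now fixed, and the $N$ examples of the round are independent draws from $\mu$.

Let $X$ be the sum of $g^\star$ over these $N$ examples. By Lemma~\ref{lem:par},
\[
\E X\le\frac{3r}{\alpha}\cdot\frac{\eta\alpha}6=\frac{\eta r}2.
\]
Since $rL_{B_t}(g^\star)\le X$, inequality~\eqref{eq:chernoff} shows that (i) fails with probability at most $e^{-\eta r/6}$.

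For (ii), assume $a_t>\alpha$. Then $\alpha<1$ and $Na_t\ge3r-\alpha\ge2r$. By~\eqref{eq:chernoff}, fewer than $r$ examples are accepted with probability at most $e^{-r/4}$. Extend the round by fictitious draws until $r$ examples have been accepted. The first $r$ accepted examples are independent with law $\nu_t$, and they form $B_t$ whenever $B_t$ is full. Let $\Delta$ be their uniform deviation over $\cG$. By \ref{A1}, $\E\Delta\le2\sqrt{d/r}\le\eta/2$, and so $\Prob[\Delta>\eta]\le e^{-r\eta^2/2}$.

As $\eta\le1/64$, the round fails to be typical with probability at most
\[
3e^{-r\eta^2/2}\le\frac{e^{-16d}}{2^iP_i}.
\]
A union bound over the $P_i$ rounds at level $i$, and then over $i$, proves the claim.

\emph{P2).} Let $\hat f$ average $K=\lceil\kappa/\zeta^2\rceil$ independent uniform members of $\bar f$. If $\kappa=4d^*$, then symmetrization and \ref{A2} give
\[
\E\sup_z\bigl(\hat f(z)-\bar f(z)\bigr)\le2\sqrt{d^*/K}\le\zeta.
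\]
Some choice of members therefore has an empty exceptional set. The deterministic $\Reduce$ is thus well defined and always sound.

For the randomized $\Reduce$, condition on the past. By Hoeffding's inequality, a fixed $z$ is exceptional with probability at most $e^{-2\kappa}$. By Fubini's theorem and Markov's inequality, the exceptional set has measure greater than $\xi$ with probability at most $e^{-2\kappa}/\xi$. It contains one of the at most $R$ examples of $Q$ with probability at most $Re^{-2\kappa}$. There are at most $J+J\sum_iP_i\le3JP$ merges. By~\eqref{eq:global}, some merge is unsound with probability at most $3JP(R+1/\xi)e^{-2\kappa}\le\delta/2$. \qed

\section{Proof of Lemma~\ref{lem:boost}}

Write $T,\eta,\lambda,\alpha,\theta,\rho$ for the parameters with index $i$, so that $\theta_{i-1}=\theta+4\eta$. Let $f$ be the output, and let $\cN$ be as in Lemma~\ref{lem:acc}. Soundness implies that $\mu(\cN)\le T\xi$ and that $\cN$ contains no example of $Q$.

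\emph{The stack.} For $B\in Q$, Lemma~\ref{lem:acc} and $L_B(1)\le1$ give
\[
L_B(f)\le\frac1T\sum_tL_B(f_t)+\eta\le\theta+\eta\le\theta_{i-1}.
\]

\emph{The potential.} By Lemma~\ref{lem:acc} and $\lambda=\eta^2T$,
\[
U_T=\eta T\,(f-\theta-4\eta).
\]
We must therefore show that $\mu\{U_T>0\}\le\rho_{i-1}$. Define
\[
s_t=\eta(f_t-\theta-2\eta),\qquad E=\Bigl(\bigcup_{t=1}^T\{f_t>\theta\}\Bigr)\setminus\cN.
\]
Then $|s_t|\le\eta$ and $\mu(E)\le T\rho$. By Lemma~\ref{lem:acc},
\begin{equation}\label{eq:step}
U_t\le U_{t-1}+s_t\quad\text{outside }\cN.
\end{equation}
Outside $E\cup\cN$, every $s_t$ is negative. Consequently,
\begin{equation}\label{eq:outside}
U_t\le-\lambda\quad\text{and}\quad w_t=0\quad\text{outside }E\cup\cN,\text{ for all }t\in[T].
\end{equation}

Let $\phi(u)=e^u$ for $u\le0$ and $\phi(u)=1+u$ for $u>0$. This function is positive and increasing, with $\phi'(u)=\min\{1,e^u\}$. For $x\ge0$, we have $\phi'(u+x)\le e^x\phi'(u)$ and $\phi'(u-x)\ge e^{-x}\phi'(u)$. Integrating these inequalities gives, for $|s|\le1$,
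\begin{equation}\label{eq:phi}
\phi(u+s)-\phi(u)\le(e^s-1)\phi'(u)\le(s+s^2)\phi'(u).
\end{equation}
Put $\Phi_t=\int_E\phi(U_t)\,d\mu$, so that $\Phi_0\le T\rho e^{-\lambda}$. The set $E$ depends on the whole call, which is harmless because the argument concerns one fixed execution.

\emph{One round.} We have $|s_t+s_t^2|\le1$ and $|\phi'(U_{t-1})-w_t|\le e^{-\lambda}$. Using~\eqref{eq:step} and~\eqref{eq:phi}, then these two bounds, and then~\eqref{eq:outside}, we obtain
\begin{align*}
\Phi_t-\Phi_{t-1}
&\le\int_E(s_t+s_t^2)\,\phi'(U_{t-1})\,d\mu\\
&\le\int_E(s_t+s_t^2)\,w_t\,d\mu+T\rho e^{-\lambda}\\
&\le\int_{\cZ}(s_t+s_t^2)\,w_t\,d\mu+T\xi+T\rho e^{-\lambda}.
\end{align*}
If $a_t\le\alpha$, the last integral is at most $\alpha$. Otherwise, typicality gives $\nu_tf_t\le L_{B_t}(f_t)+\eta\le\theta+\eta$, and the integral is at most
\[
a_t\bigl(\eta(\nu_tf_t-\theta-2\eta)+\eta^2\bigr)\le0.
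\]
In both cases, $\Phi_t-\Phi_{t-1}\le\alpha+T\xi+T\rho e^{-\lambda}$.

\emph{Conclusion.} By~\eqref{eq:outside}, the set $\{U_T>0\}$ lies in $E\cup\cN$, and $\phi(U_T)\ge1$ on it. Hence
\[
\mu\{U_T>0\}\le\Phi_T+T\xi\le T\alpha+2T^2\bigl(\xi+\rho e^{-\lambda}\bigr)\le\frac{\rho_{i-1}}2+\frac{\rho_{i-1}}2,
\]
by the definition of $\alpha$ and part P1) of Lemma~\ref{lem:par}. \qed

\section{Proof of Theorem~\ref{thm:main}}

\emph{Small noise.} We first show that if $\opt<c_0\eps$, then $f=\Learn(\eps,\delta)$ satisfies $\err(f)\le\eps$ with probability at least $1-\delta$. Fix $g^\star$ with $\mu g^\star\le c_0\eps$. Call a run of $\Boost_1$ \emph{clean} if all its rounds are typical. The $J$ runs are independent. By Lemma~\ref{lem:prob}, at least $J/8$ of them fail to be clean with probability at most
\[
2^J(e^{-16d})^{J/8}\le e^{-dJ}\le\delta/2.
\]
So with probability at least $1-\delta$, fewer than $J/8$ runs fail to be clean and all merges are sound. Assume that this is the case.

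In a clean run, a stack $Q$ passed to $\Fit$ has one batch from each level. Thus $\sum_{B\in Q}L_B(g^\star)\le\sum_{i=1}^{I+1}\eta_i\le1/32$. By~\eqref{eq:fit}, $\Fit(Q)$ is $(1/16,1)$-good for $Q$, and $(1/16,1)=(\theta_{I+1},\rho_{I+1})$. Applying Lemma~\ref{lem:boost} for $i=I+1,I,\dots,1$ shows that the output $F$ of a clean run satisfies $\mu\{F>3/16\}\le\rho_0$.

Let $F_1,\dots,F_J$ be the outputs of the runs, and put $Y=\frac1J\sum_{k\text{ clean}}\mathbf 1[F_k>3/16]$. Then $\mu Y\le\rho_0$. By Lemma~\ref{lem:acc}, outside a set of measure at most $J\xi\le\rho_0$,
\[
f\le\frac1J\sum_kF_k+\frac1{16}\le\frac3{16}+Y+\frac18+\frac1{16}=\frac38+Y.
\]
Markov's inequality now gives $\err(f)\le\rho_0+\mu\{Y\ge1/8\}\le9\rho_0\le\eps$.

\emph{Arbitrary noise.} Consider stage $j$ of the final learner. By~\eqref{eq:chernoff}, a vote with $\err\le\eps_j/4$ fails the test with probability at most $e^{-n_j\eps_j/12}\le\delta_j$. A vote with $\err>\eps_j$ passes with probability at most $e^{-n_j\eps_j/8}\le\delta_j$. Since $\sum_j2\delta_j\le\delta$, with probability at least $1-\delta$ the following holds at every stage that is executed: a vote that passes has $\err\le\eps_j$, and the vote does pass if $\opt<c_0\eps_j/4$.

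Let $j^\star$ be the least $j\ge0$ with $\opt<c_0\eps_j/4$. Then $\eps_{j^\star}\le\max\{\eps,\,8\,\opt/c_0\}$. If $\eps_{j^\star}<1$, the learner stops at some stage $j\le j^\star$, and its output has $\err\le\eps_{j^\star}$. If $\eps_{j^\star}\ge1$, the same bound is trivial. This proves the error bound with $C=8/c_0$.

\emph{Resources.} By Lemma~\ref{lem:par}, stage $j$ reads $O((d+j+\ln(1/\delta))/(2^j\eps))$ examples, including its test. Summing over $j$ gives the bound on $n$. The product $(\eps_j/4)\delta_j=\eps\delta/16$ is the same at every stage, and the stages reuse the same cells, which gives the bound on $M$. Every round reads a number of examples fixed in advance. The position in the stream therefore determines the stage, all loop indices, and the role of every cell. The only bits needed are a counter for this position and a counter for the tests. \qed

\section{Proofs for Section~\ref{sec:apps}}

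\begin{proof}[Proof of Corollaries~\ref{cor:vc} and~\ref{cor:margin}]
We use two more standard facts. A set $A\subseteq\{-1,1\}^r$ of VC dimension at most $v$ satisfies $\E\sup_{a\in A}\frac1r\sum_k\sigma_ka_k=O(\sqrt{v/r})$~\cite{bbl}. Applying an $\ell$-Lipschitz function to each coordinate of a subset of $\mathbb R^r$ multiplies its Rademacher average by at most $\ell$~\cite[Lemma 26.9]{ssbd}.

Let $\chi(u)=\min\{1,\max\{0,(1-u)/2\}\}$. Let $\cG$ consist of the functions $g_q(x,y)=\chi(y\,q(x)/\gamma)$, $q\in\operatorname{conv}\cH$. The map $u\mapsto\chi(\pm u/\gamma)$ is $1/(2\gamma)$-Lipschitz, and taking the convex hull does not change a Rademacher average. So \ref{A1} holds with $d=O(v/\gamma^2)$.

For \ref{A2}, the Lipschitz bound gives
\[
\E\sup_{x,y}\frac1K\sum_k\sigma_kg_{q_k}(x,y)\le\frac1{2\gamma}\,\E\sup_{x,y}\frac1K\sum_k\sigma_k\,y\,q_k(x).
\]
The right side is convex in each $q_k$, so it suffices to bound it when every $q_k$ lies in $\cH$. The vectors $(y\,q_k(x))_{k\in[K]}$ then form a union of two sets of VC dimension at most $v^*$. Such a union has VC dimension at most $2v^*+1$ by Sauer's lemma. So \ref{A2} holds with $d^*=O(v^*/\gamma^2)$.

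Since $\chi(u)+\chi(-u)=1$, every vote satisfies $f(x,1)+f(x,-1)=1$. Predicting a label $y$ that minimizes $f(x,y)$ thus has error at most $\err(f)$. Also $\mu g_q\le\Prob[y\,q(x)<\gamma]$. If almost every finite sample is separated with margin $\gamma$, then some $g\in\cG$ vanishes on it. Symmetrization then gives $\opt\le2\sqrt{d/r}$ for every $r$, so $\opt=0$. Theorem~\ref{thm:main} now yields Corollary~\ref{cor:margin}.

For Corollary~\ref{cor:vc}, take $\gamma=1$ and restrict $\cG$ to $q\in\cH$. Both assumptions are inherited, $g_q$ is the zero-one loss, and the prediction is a majority vote.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
Alon, Hanneke, Holzman and Moran~\cite{ahhm} construct, for each $m$, a class of partial functions from $[m]$ to $\{0,1\}$ with VC dimension one and the following property: any family of total functions that contains an extension of each of them has size at least $m^{(\log m)^{1-o(1)}}$.

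Run the learner on the uniform distribution over the domain of one of these partial functions, labeled by that function. An output with error at most $\eps=1/(2m)$ is an extension of it. The possible outputs of the learner therefore form such a family. With $M$ cells and $b$ bits, there are at most $(2m+1)^M2^b$ of them. For $b=O(\log m)$, this forces $M\ge(\log m)^{1-o(1)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{acsz} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.
\bibitem{ahhm} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{ameur} F.~Ameur, P.~Fischer, K.-U.~H\"offgen and F.~Meyer auf der Heide. Trial and error: a new approach to space-bounded learning. \emph{Acta Informatica}, 33, 1996.
\bibitem{assouad} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33, 1983.
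\bibitem{bs} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{Journal of Algorithms}, 1, 1980.
\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem{bbl} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{cai} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang and M.~K.~Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
\bibitem{cm} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{Journal of Algorithms}, 21, 1996.
\bibitem{clarkson} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
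\bibitem{dw} C.~Domingo and O.~Watanabe. MadaBoost: a modification of AdaBoost. \emph{COLT}, 2000.
\bibitem{ehkv} A.~Ehrenfeucht, D.~Haussler, M.~Kearns and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem{floyd} S.~Floyd. Space-bounded learning and the Vapnik--Chervonenkis dimension. \emph{COLT}, 1989.
\bibitem{freund} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121, 1995.
\bibitem{hanneke} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{hlz} S.~Hanneke, K.~G.~Larsen and N.~Zhivotovskiy. Revisiting agnostic PAC learning. \emph{FOCS}, 2024.
\bibitem{haussler} D.~Haussler. Space efficient learning algorithms. Technical report, University of California, Santa Cruz, 1988.
\bibitem{hogsgaard} M.~M.~H{\o}gsgaard. Efficient optimal PAC learning. arXiv:2502.03620, 2025.
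\bibitem{hklm} M.~Hopkins, D.~Kane, S.~Lovett and M.~Moshkovitz. Bounded memory active learning through enriched queries. \emph{COLT}, 2021.
\bibitem{larsen} K.~G.~Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem{lr} K.~G.~Larsen and M.~Ritzert. Optimal weak to strong learning. \emph{NeurIPS}, 2022.
\bibitem{my} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.
\bibitem{mp} J.~I.~Munro and M.~S.~Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 12, 1980.
\bibitem{schapire} R.~E.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.
\bibitem{simon} H.~U.~Simon. An almost optimal PAC algorithm. \emph{COLT}, 2015.
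\bibitem{valiant} L.~G.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27, 1984.
\end{thebibliography}

\end{document}
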